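# Approximate Averaging and Regret in Regularized Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Politex acts by a softmax of the running average of all past action-value functions, and its efficient implementations replace this average by a single fitted function. We ask what regret follows from the accuracy of that fit alone, with no assumption that consecutive fits are close. We work in uniformly mixing average-reward MDPs and suppose that the error after $k$ phases is $O(1/\sqrt k)$. If the error is uniform over states, we prove $\widetilde O(\sqrt T)$ regret, where the usual online learning argument gives $T^{3/4}$. If it is measured in $L^q$, the optimally tuned pseudo-regret over $K$ phases is $\widetilde\Theta(K^{(q+2)/(2q+2)})$. A least-squares guarantee is therefore worth exactly $K^{2/3}$. The dependence on the step size is abrupt: raising it by a polylogarithmic factor can turn $\sqrt K$ into $K$, even if the first half of the run is exact. Finally, independent, zero-mean, vanishing errors can cause linear regret when the ergodicity coefficient exceeds $1/2$, and cannot when it is below $1/2$.

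## 1 Introduction

Politex (Abbasi-Yadkori et al., 2019) is a form of policy iteration in which each policy is a softmax of the sum of all earlier action-value functions, or Q-functions. Lazić et al. (2021) proved that its regret is $O(\sqrt T)$ by observing that the estimation errors matter only through their average. From this they drew a design principle: keep one function, and make it a good approximation of the running average. Training on a replay buffer, averaging network weights and subsampling stored networks are three ways to follow it.

Their theorem asks for more than a good approximation. Let $\widehat Q_k$ be the fitted average after $k$ phases. The theorem needs the increments $k\widehat Q_k-(k-1)\widehat Q_{k-1}$ to be bounded. It also needs the errors of these increments to cancel when weighted by the successive policies. The first condition says that consecutive fits agree to within $O(1/k)$. It fails if the function is refitted in each phase with a fresh error of order $1/\sqrt k$. We therefore ask about the principle itself: **what regret follows from the accuracy of the average alone?**

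An error in the average behaves differently from an error in one of its terms. It changes the next policy, and hence the next Q-function. These two changes can be correlated, so the error acquires a bias even when it has mean zero. Online learning arguments allow the next Q-function to be arbitrary, and give regret $K^{3/4}$ over $K$ phases. In an MDP, however, the next Q-function is close to the running average whenever the per-state regrets so far are small. This creates a feedback loop, which damps errors at small step sizes and can amplify them at large ones.

Our main contribution is a pair of upper and lower bounds that match up to logarithmic factors and powers of the mixing time. For errors of order $1/\sqrt k$, they give:

| Norm of the error | Worst-case pseudo-regret with the best step size |
|---|---|
| uniform | $K^{1/2}$ |
| $L^2$ | $K^{2/3}$ |
| $L^1$ | $K^{3/4}$ |
| $L^q$ | $K^{(q+2)/(2q+2)}$ |

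We also find the mixing rate at which vanishing errors become able to prevent convergence, and we derive guarantees for subsampling and weight averaging.

## 2 Setting and Notation

We consider a finite MDP $(\mathcal X,\mathcal A,r,P)$ with rewards in $[0,1]$ and $|\mathcal A|\ge2$. We write $Pv(x,a)=\sum_{x'}P(x'|x,a)v(x')$, $f(x,\pi)=\sum_a\pi(a|x)f(x,a)$ and $P_\pi v=Pv(\cdot,\pi)$. The span of a function and its range over actions are
$$\operatorname{sp}(f)=\max f-\min f,\qquad \operatorname{rng}f(x)=\max_af(x,a)-\min_af(x,a).$$

**Assumption 1 (Uniform mixing).** There is $\gamma<1$ such that any two distributions $P(\cdot|x,a)$ and $P(\cdot|x',a')$ are within $\gamma$ in total variation.

This is equivalent to the bound on the ergodicity coefficient used by Lazić et al. (2021). Let $h=1/(1-\gamma)$. The assumption gives $\operatorname{sp}(Pv)\le\gamma\operatorname{sp}(v)$, so the Bellman operators are $\gamma$-contractions in span. Each policy thus has a unique stationary distribution $\mu_\pi$, an average reward $J_\pi$, and value functions satisfying
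$$Q_\pi=r-J_\pi+PV_\pi,\qquad V_\pi=Q_\pi(\cdot,\pi).$$
The optimality equations $Q_*=r-J_*+PV_*$, $V_*=\max_aQ_*(\cdot,a)$ also have a solution. All of these functions have span at most $h$. We let $\pi_*$ be an optimal policy and $\mu_*$ its stationary distribution.

The agent runs policies $\pi_1,\dots,\pi_K$ for $\tau$ steps each, and $T=K\tau$. Its regret and pseudo-regret are
$$R_T=\sum_{t=1}^T\big(J_*-r(x_t,a_t)\big),\qquad \bar R_K=\sum_{k=1}^K(J_*-J_{\pi_k}).$$
For a function $f$ of the state, let $\|f\|_\infty=\max_x|f(x)|$ and
$$\|f\|_q=\max_\pi\big(\mathbb E_{x\sim\mu_\pi}|f(x)|^q\big)^{1/q},\qquad 1\le q<\infty .$$
A tilde on $O$ or $\Theta$ hides polylogarithmic factors.

## 3 Related Work

**Policy optimization in average-reward MDPs.** Running an online learner in each state goes back to Even-Dar et al. (2009). The analyses with estimated Q-functions (Abbasi-Yadkori et al., 2019; Hao et al., 2021; Wei et al., 2021; Li et al., 2022) sum the estimates exactly and control the error or bias of each term. See Arda and Eryilmaz (2026) for recent convergence rates. The closest result to ours is Theorem 1 of Lazić et al. (2021). It needs accuracy only under $\mu_*$, but it has the two additional hypotheses described above. We remove both, and measure accuracy under all policies.

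**Error propagation.** Kozuno et al. (2019) and Vieillard et al. (2020) show that KL regularization averages out evaluation errors. Geist et al. (2019) and Alfano et al. (2023) also allow inexact policy updates, with each update compared to the previous inexact iterate. In our model, that comparison produces errors of order $\sqrt k$ in the increments. Davey et al. (2025) analyze one specific approximation of the sum, truncation to recent terms, in discounted entropy-regularized MDPs. We know of no earlier analysis that assumes only that the running average is accurate.

**Optimistic policy iteration.** Tsitsiklis (2002) proved that acting greedily on a running average of unbiased evaluations converges in discounted MDPs. Failures are known under function approximation and under nonuniform update frequencies (Bertsekas and Tsitsiklis, 1996; Oliviers and Vinnicombe, 2026; Chen, 2026). In our examples, evaluation is exact and all phases have equal weight in every state.

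**Techniques.** We use the standard potential of exponential weights (Cesa-Bianchi and Lugosi, 2006). The identity (5) below is the one behind the view of policy iteration as Newton's method (Puterman and Brumelle, 1979). Lemma 3 is due to Agarwal et al. (2021).

## 4 Algorithm

We study the schema of Lazić et al. (2021) without modification. Let
$$Q_k=\frac1k\sum_{i=1}^kQ_{\pi_i},\qquad V_k=\frac1k\sum_{i=1}^kV_{\pi_i}.$$

> **Algorithm 1.** Fix $\eta>0$ and let $\pi_1$ be uniform. For $k=1,\dots,K$:
> 1. Run $\pi_k$ for $\tau$ steps.
> 2. Compute an approximation $\widehat Q_k$ of $Q_k$.
> 3. Set $\pi_{k+1}(a|x)\propto\exp\big(\eta k\widehat Q_k(x,a)\big)$.

Only differences between actions affect the policy. We therefore measure the error in the sum by
$$e_k=k\operatorname{rng}(\widehat Q_k-Q_k).$$

**Assumption 2 (Accuracy).** For some $q\in[1,\infty]$ and $B\ge0$, we have $\|e_k\|_q\le B$ for all $1\le k<K$.

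An error of $C/\sqrt k$ in the average gives $B=C\sqrt K$. The errors are otherwise arbitrary and may depend on the whole history.

Section 5 bounds the regret under Assumptions 1 and 2. Section 6 gives the lower bounds, and Section 7 applies the results to implementations.

## 5 Regret Analysis

Let $\ell=1+\log K$, $N=\lceil h\log(4hK)\rceil$ and $D=N\ell$, so that $D=\widetilde O(h)$. We need two lemmas, both proved in Appendix A.

**Lemma 1.** Let $s,\xi\in\mathbb R^{\mathcal A}$, $p\propto e^{\eta s}$ and $p'\propto e^{\eta(s+\xi)}$. Then
$$0\le\max_as(a)-\langle p',s\rangle\le\frac{\log|\mathcal A|}\eta+\operatorname{sp}(\xi),\qquad \operatorname{TV}(p,p')\le\frac\eta4\operatorname{sp}(\xi).$$

**Lemma 2.** Suppose that $u-P_\pi u-G$ is constant, $\operatorname{sp}(u)\le2h$ and $\|G\|_\infty\le h$. Then, in each of the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$,
$$\|\operatorname{rng}Pu\|\le4N\|G\|+h/K.$$

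**Theorem 1 (Regret from accuracy alone).** Let Assumptions 1 and 2 hold, let $\eta\le1/(2Dh)$, and put $W=\log|\mathcal A|/\eta+B+h$. If $q<\infty$, then
$$\bar R_K\le12\ell W+6hK(2D\eta B)^q .$$
If $q=\infty$ and $2D\eta B\le1$, then $\bar R_K\le12\ell W$.

*Proof.* Write $\|\cdot\|$ for $\|\cdot\|_1$ if $q<\infty$ and for $\|\cdot\|_\infty$ otherwise. In both cases $\|e_k\|\le B$. Define the cumulative advantage and its potential,
$$S_k(x,a)=k\big(Q_k(x,a)-V_k(x)\big),\qquad \Phi_k(x)=\frac1\eta\log\frac1{|\mathcal A|}\sum_ae^{\eta S_k(x,a)} .$$
We have $0\le\max_aS_k(\cdot,a)-\Phi_k\le\log|\mathcal A|/\eta$. Integrating the Bellman equation of $\pi$ against $\mu_*\otimes\pi_*$ gives $J_*-J_\pi=\mathbb E_{\mu_*}[Q_\pi(x,\pi_*)-V_\pi(x)]$. Hence
$$\bar R_K=\mathbb E_{\mu_*}S_K(x,\pi_*)\le\|\Phi_K\|+\log|\mathcal A|/\eta .\tag{1}$$

Fix $k\ge1$ and write $\pi=\pi_{k+1}$. Since $S_{k+1}=S_k+Q_\pi-V_\pi$, the mean value theorem gives, at each state,
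$$\Phi_{k+1}-\Phi_k=\langle p-\pi,Q_\pi\rangle,\qquad p\propto e^{\eta(S_k+\theta Q_\pi)},\tag{2}$$
for some $\theta\in[0,1]$ depending on the state. By Lemma 1,
$$\operatorname{TV}(p,\pi)\le\eta(e_k+h)/4 .\tag{3}$$
Let $u=V_\pi-V_k$, so that $\operatorname{sp}(u)\le 2h$. As $Q_\pi-Q_k-Pu$ is constant,
$$\Phi_{k+1}-\Phi_k=\tfrac1k\langle p-\pi,S_k\rangle+\langle p-\pi,Pu\rangle .\tag{4}$$

**The first term.** Let $w=\log|\mathcal A|/\eta+e_k+h$, so that $\|w\|\le W$. By Lemma 1, both $S_k(\cdot,p)$ and $S_k(\cdot,\pi)$ lie between $\max_aS_k-w$ and $\max_aS_k$. The same is true of $\Phi_k$. In particular, the first term of (4) has norm at most $W/k$.

**The second term.** Let $G=S_k(\cdot,\pi)/k$. It is an average of advantages, so $\|G\|_\infty\le h$. The previous paragraph also gives $\|G\|\le(\|\Phi_k\|+W)/k$. Up to additive constants, $V_\pi=r(\cdot,\pi)+P_\pi V_\pi$ and $G+V_k=r(\cdot,\pi)+P_\pi V_k$. Subtracting,
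$$u=G+P_\pi u+\text{constant}.\tag{5}$$
Lemma 2 now bounds the change in the Q-function by the potential itself:
$$\|\operatorname{rng}Pu\|\le\frac{4N}k\big(\|\Phi_k\|+W\big)+\frac hK .$$
We use $|\langle p-\pi,Pu\rangle|\le\operatorname{TV}(p,\pi)\operatorname{rng}Pu$. At states with $2D\eta e_k\le1$, inequality (3) gives $\operatorname{TV}(p,\pi)\le1/(4D)$. At the other states the term is at most $2h$ in absolute value. If $q<\infty$, Markov's inequality shows that those states have mass at most $\beta=(2D\eta B)^q$ under every $\mu_\pi$. If $q=\infty$ there are no such states, and we put $\beta=0$.

**Solving the recursion.** Combining the two terms,
$$\|\Phi_{k+1}\|\le\Big(1+\frac1{k\ell}\Big)\|\Phi_k\|+\frac{2W}k+\frac hK+2h\beta .$$
We have $\|\Phi_1\|\le h\le W$ and $\sum_{k<K}1/k\le\ell$. Thus, for all $k\le K$,
$$\|\Phi_k\|\le \mathrm e\,(2h+2\ell W+2hK\beta)\le11\ell W+6hK\beta .\tag{6}$$
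The result follows from (1). ∎

Without the identity (5), equations (1)–(3) give only $\bar R_K\le\log|\mathcal A|/\eta+\eta h(B+h)K/4$. This is the online learning bound. Its best value is of order $\sqrt{BK}$, which is $K^{3/4}$ when $B=\sqrt K$. Theorem 1 improves on it for every $q>1$.

**Corollary 1.** Let Assumptions 1 and 2 hold with $h\le B\le K$. Put $\Lambda=B^{q/(q+1)}K^{1/(q+1)}$, read as $B$ when $q=\infty$. Then $\eta=1/(2D\Lambda)$ gives $\bar R_K=\widetilde O(h\Lambda)$.

*Proof.* We have $\Lambda\ge B\ge h$, and $K(B/\Lambda)^q=\Lambda$ for finite $q$. ∎

The usual passage from pseudo-regret to regret relies on slowly changing policies, which we do not have. For uniform errors, (6) is a substitute.

**Corollary 2.** Let Assumption 1 hold, and suppose that Assumption 2 holds with $q=\infty$ with probability at least $1-\delta$. Take $\eta=1/(2D(B+h))$. With probability at least $1-2\delta$,
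$$R_T\le\tau h(1+25\ell^2W)+h+h\sqrt{2T\log(1/\delta)} .$$
For $B=C\sqrt K\ge h$, this is $\widetilde O(h^2C\sqrt{\tau T}+h\sqrt T)$.

*Proof.* Let $g_\pi=V_*-Q_*(\cdot,\pi)\in[0,h]$. By Lemma 1 and $\operatorname{rng}(Q_*-Q_k)\le\gamma\operatorname{sp}(V_*-V_k)$,
$$g_{\pi_{k+1}}\le\frac{\log|\mathcal A|/\eta+e_k}k+\gamma\operatorname{sp}(V_*-V_k).\tag{7}$$
By (6), $|\max_aQ_k(\cdot,a)-V_k|\le12\ell W/k$. The function inside the absolute value is the Bellman residual of $V_k$, up to a constant. Contraction in span gives $\operatorname{sp}(V_*-V_k)\le24h\ell W/k$, and so $g_{\pi_{k+1}}\le25h\ell W/k$.

If $\pi$ is the policy in use at time $t$, then
$$J_*-r(x_t,a_t)=g_\pi(x_t)+V_*(x_{t+1})-V_*(x_t)+\xi_t,$$
where $\xi_t=Q_*(x_t,\pi)+J_*-r(x_t,a_t)-V_*(x_{t+1})$. This is a martingale difference whose conditional range has length at most $2h$. Sum over $t$ and apply the Azuma–Hoeffding inequality. ∎

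## 6 Lower Bounds

Theorem 1 gives up on states where the error is large compared with $1/\eta$. The next result shows that a constant loss per phase on such states is possible.

**Theorem 2 (Amplification).** Let $K\ge32$, $h=64\lceil\log_2K\rceil$, $\eta>0$, $\rho\in(0,1]$ and $E=3h^2(1+1/\eta)$. There are an MDP with $h$ actions, $O(h^2)$ states and $\gamma=1-1/h$, and approximations $\widehat Q_k$, such that:

1. $\widehat Q_k=Q_k$ for $k<K/2$;
2. $\|e_k\|_q\le E\rho^{1/q}$ for all $k$ and all $q\in[1,\infty]$;
3. $\bar R_K\ge\rho K/12$.

The proof is in Appendix B. The MDP has $O(\log K)$ levels, and the errors decide between nearly tied actions. Losses at one level make a costly action at the next level look as good as the optimal ones, and the cost doubles from level to level.

Take $\rho=1$ and the step size $\eta=\sqrt{8\log|\mathcal A|}/(h\sqrt K)$, which Lazić et al. (2021) prescribe for Q-functions of range $h$. The average is then uniformly accurate to $O(\log^3K/\sqrt k)$, yet the pseudo-regret is linear. This does not contradict their theorem, since the increments are unbounded. By Corollary 1, a step size smaller by a polylogarithmic factor has pseudo-regret $\widetilde O(\sqrt K)$ under all errors of this size.

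**Corollary 3 (Corollary 1 is tight).** Let $K$ and $h$ be as in Theorem 2, let $q\in[1,\infty]$, and let $6h^2\le B\le K$. For every $\eta>0$ there is an instance satisfying Assumptions 1 and 2, with $\gamma=1-1/h$ and no errors before phase $K/2$, on which
$$\bar R_K\ge\frac1{12}\Big(\frac B{6h^2}\Big)^{q/(q+1)}K^{1/(q+1)} .$$

*Proof.* Let $b=B/(6h^2)$ and $\Lambda=b^{q/(q+1)}K^{1/(q+1)}\in[1,K]$.

If $1/\eta\ge\Lambda$, use one state, rewards $0$ and $1$, and no errors. For $k\le1/\eta$, the policy $\pi_{k+1}$ takes the bad action with probability $1/(1+e^{\eta k})\ge1/4$. Hence $\bar R_K\ge\Lambda/4$.

Otherwise $E\le6h^2\Lambda$. Apply Theorem 2 with $\rho=\Lambda/K$. Then $\rho^{1/q}=b/\Lambda$, so $E\rho^{1/q}\le B$. ∎

With $B=C\sqrt{K/2}$, these instances have error at most $C/\sqrt k$ in the average for every $k$. Corollaries 1 and 3 thus give the table in Section 1. Since $\|\cdot\|_q$ maximizes over policies, the lower bound also holds when error is measured under $\mu_*$, or under any mixture of past stationary distributions.

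The errors in Theorem 2 are adversarial, and the MDP grows with $K$. For a fixed step size, neither feature is needed.

**Theorem 3 (Threshold at $\gamma=1/2$).** Fix $\eta>0$ and run Algorithm 1 indefinitely.

(a) If $\gamma<1/2$ and $\|\widehat Q_k-Q_k\|_\infty\to0$, then $J_{\pi_k}\to J_*$.

(b) For every $\gamma>1/2$ there is an MDP satisfying Assumption 1 with the following property. For each $\delta\in(0,1)$ there are errors $\widehat Q_k-Q_k$ that are independent across phases, have mean zero, and are uniformly of size
$$O\Big(\sqrt{\frac{\log(2k/\delta)}k}+\frac{\log(2k/\delta)}{\eta k}\Big),$$
such that, with probability at least $1-\delta$, $J_*-J_{\pi_k}\ge1/4$ for all $k$. The implied constant depends only on $\gamma$.

The proof is in Appendix C. For $\gamma=3/4$, the MDP has six states.

Theorem 1 requires the error in the logits, $\eta e_k$, to be of order $1-\gamma$ up to logarithms. Our last example, proved in Appendix D, shows that this tolerance must shrink polynomially with the mixing time.

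**Proposition 1.** Let $n\ge18$ and $\gamma=1-1/n^2$. There is an MDP with $n$ states and two actions such that, for every $\eta>0$, some errors with $\|e_k\|_\infty\le17\sqrt{1-\gamma}/\eta+3h$ give $J_*-J_{\pi_k}\ge1/5$ for all $k$.

## 7 Practical Implementation

Suppose that each phase produces an estimate $\widehat Q_{\pi_i}$ with range at most $Q_{\max}$. Suppose also that the exact average of these estimates satisfies $\|e_k\|_\infty\le C\sqrt K$. For bounded linear features, this follows from an $\ell_2$ bound on the error of the averaged weights. Corollary 2 then depends on $|\mathcal A|$ only logarithmically, whereas the argument of Lazić et al. (2021) loses a factor $|\mathcal A|$.

**Subsampling.** In each phase, average $m$ stored estimates drawn uniformly with replacement. By Hoeffding's inequality, with probability at least $1-\delta$, Assumption 2 holds with $q=\infty$ and
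$$B=C\sqrt K+KQ_{\max}\sqrt{2\log(K|\mathcal X||\mathcal A|^2/\delta)/m}.$$
With the step size of Corollary 2, subsampling adds $\widetilde O(h^2Q_{\max}T/\sqrt m)$ to the regret bound. The online learning bound would give only $T/m^{1/4}$.

**Weight averaging.** Let $\widehat Q_{\pi_i}=f_{\theta_i}$, where the gradient of $\theta\mapsto f_\theta(x,a)$ is $M$-Lipschitz for every $(x,a)$. Take $\widehat Q_k=f_{\bar\theta_k}$, where $\bar\theta_k$ is the mean of $\theta_1,\dots,\theta_k$. The linear terms cancel in the Taylor expansions around $\bar\theta_k$, so we may take
$$B=C\sqrt K+M\max_k\sum_{i\le k}\|\theta_i-\bar\theta_k\|^2 .$$
Weight averaging thus keeps $\widetilde O(\sqrt T)$ regret whenever the last term is $O(\sqrt K)$.

**Least-squares fitting.** By Corollary 3, a root mean squared error of order $1/\sqrt k$ cannot by itself certify a rate better than $K^{2/3}$. Knowing where the errors are removes this barrier. Suppose that $e_k(x)\le b(x)$ for all $k$ and a known function $b$, and use the step size $\eta(x)=1/(2D(b(x)+h))$. The proof of Theorem 1 uses $\eta$ one state at a time. It therefore applies with $\beta=0$ and $W=\|\log|\mathcal A|/\eta+b+h\|_1$, and gives
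$$\bar R_K=\widetilde O\big(h(\|b\|_1+h)\big).$$
State-dependent step sizes were used for a different purpose by Hao et al. (2021).

## 8 Discussion

An accurate average is enough for $\widetilde O(\sqrt T)$ regret if the accuracy is uniform and the step size is matched to it. Accuracy in mean square is not enough, and lack of bias does not compensate for a step size that is too large.

Our lower bounds concern Algorithm 1, and not every algorithm with access to approximate averages. Their errors are constructed, and we do not claim that a particular training procedure produces them. For $q<\infty$, our bounds are on the pseudo-regret. The largest tolerable error in the logits lies between the orders $1-\gamma$ and $\sqrt{1-\gamma}$, up to logarithms. We leave its exact order open, along with the case $\gamma=1/2$ of Theorem 3.

# Appendix

## A Preliminaries

*Proof of Lemma 1.* The distribution $p'$ maximizes $\langle\cdot,s+\xi\rangle$ plus $1/\eta$ times the entropy. Comparing it with the point mass at a maximizer of $s$ gives the first claim.

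For the second, let $p_\theta\propto e^{\eta(s+\theta\xi)}$. For any set $U$ of actions,
$$\Big|\frac d{d\theta}p_\theta(U)\Big|=\eta\,|\operatorname{Cov}_{p_\theta}(\mathbf 1_U,\xi)|\le\frac\eta4\operatorname{sp}(\xi).$$
Integrate over $\theta\in[0,1]$. ∎

*Proof of Lemma 2.* For the uniform norm, $\operatorname{rng}Pu\le\operatorname{sp}(u)\le h\operatorname{sp}(G)\le2h\|G\|_\infty$.

For $\|\cdot\|_1$, iterate the equation $N$ times. Up to a constant, $u=\sum_{t<N}P_\pi^tG+P_\pi^Nu$. Let $f=\sum_{t<N}P_\pi^t|G|$, and let $\pi''$ maximize $Pf(x,a)$ at each state. Then
$$\operatorname{rng}Pu\le2P_{\pi''}f+2h\gamma^N .$$
The optimality equation for the reward $|G|$ has a solution $b$ with $\operatorname{sp}(b)\le h^2$. Its optimal average reward is $\|G\|_1$, so
$$|G(x)|\le\|G\|_1+b(x)-Pb(x,a)\quad\text{for all }x,a .$$
Fix a policy $\pi'$ and draw $x_0\sim\mu_{\pi'}$. Run $\pi''$ for one step, $\pi$ for $N-1$ steps, and $\pi'$ for $N$ steps. The law of $x_{2N}$ is within $\gamma^N$ of $\mu_{\pi'}$ in total variation. Summing the last display along this path,
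$$\mathbb E_{\mu_{\pi'}}P_{\pi''}f=\mathbb E\sum_{t=1}^N|G(x_t)|\le\mathbb E\sum_{t=0}^{2N-1}|G(x_t)|\le2N\|G\|_1+h^2\gamma^N .$$
Thus $\|\operatorname{rng}Pu\|_1\le4N\|G\|_1+4h^2\gamma^N$, and $\gamma^N\le1/(4hK)$. ∎

**MDPs with restarts.** In all our examples, the chain restarts from a distribution $\nu$ with probability $1-\gamma$ and otherwise follows a base kernel $\bar P$. Assumption 1 then holds. Write $r=1-c$, and define the discounted costs by
$$\kappa_\pi=c+\gamma\bar Pv_\pi,\qquad v_\pi=\kappa_\pi(\cdot,\pi).$$
They take values in $[0,h]$. Substitution into the Bellman equation shows that
$$Q_\pi=-\kappa_\pi+\text{constant},\qquad J_\pi=1-\mathbb E_\nu v_\pi/h .\tag{8}$$
For any two policies,
$$v_\pi-v_\sigma=\sum_{t\ge0}(\gamma\bar P_\pi)^t\big[\kappa_\sigma(\cdot,\pi)-v_\sigma\big].\tag{9}$$
In particular, if $\pi$ and $\sigma$ are within $\zeta$ in total variation at every state, then $\|v_\pi-v_\sigma\|_\infty\le h^2\zeta$.

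**Lemma 3 (Agarwal et al., 2021).** Consider an MDP with restarts in which every state has an action of cost zero. If $\widehat Q_i=Q_i$ for all $i<k$, then
$$\sum_{i\le k}v_{\pi_i}\le h^2+h\log|\mathcal A|/\eta .$$

*Proof.* Write $v_i,\kappa_i$ for $v_{\pi_i},\kappa_{\pi_i}$. In this proof, let $\pi_{k+1}$ also be the exact update. Put
$$y_i=\frac1\eta\log\sum_a\pi_i(a|\cdot)e^{\eta(v_i-\kappa_i(\cdot,a))},$$
which is nonnegative by Jensen's inequality. Then $\log(\pi_{i+1}/\pi_i)=\eta(v_i-\kappa_i-y_i)$.

Averaging this identity under $\pi_{i+1}$ gives $v_i-\kappa_i(\cdot,\pi_{i+1})\ge y_i$. By (9), $v_i-v_{i+1}\ge y_i$, so $\sum_iy_i\le h$. Now sum the identity over $i\le k$ at an action of cost zero. For $Y=\sum_{i\le k}v_i$, this gives $Y(x)\le\gamma\max Y+h+\log|\mathcal A|/\eta$. ∎

## B Proof of Theorem 2

Let $L=\lceil\log_2K\rceil$, so that $h=64L$. For $j=0,\dots,L$, put
$$\Delta=\lfloor K/(4L)\rfloor,\qquad k_j=\lceil K/2\rceil+j\Delta,\qquad g_j=2^{j-L}.$$
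Since $K\ge32$, we have $K/\Delta\le8L$ and $k_L\le3K/4+1/2$. Also $g_0\le1/K$.

### B.1 The MDP

Restarts lead to a state $o$. There is a state $z$ that is absorbing under the base kernel. Each level $j=0,\dots,L$ has *loop states* $u_{j,i}$, $i\in\mathbb Z_h$, and *relay states* $w_{j,s}$, $s\in\mathbb Z_2$. The base transitions are as follows.

- From $o$, every action leads to $w_{L,0}$ with probability $\rho$, and to $z$ otherwise.
- From $w_{j,s}$, action $i$ leads to $u_{j,i}$.
- From $u_{j,i}$, the action *stay* returns to $u_{j,i}$. The action *exit $s$* leads to $w_{j-1,s}$, or to $z$ if $j=0$. The remaining actions are copies of exit $0$.

Staying at level $j$ costs $g_j$, and all other costs are zero. Hence $J_*=1$. Under any policy, the loop and relay states have total stationary mass at most $\rho$.

### B.2 A sequence of nearly greedy policies

For $j\ge1$, define the continuous, piecewise linear function
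$$F_j(k)=\begin{cases}0,&k\le k_{j-1},\\ k_jg_j(k-k_{j-1})/\Delta,&k_{j-1}\le k\le k_j,\\ kg_j+\gamma g_j(k-k_j),&k\ge k_j.\end{cases}$$
We define deterministic policies $\sigma_1,\dots,\sigma_K$ recursively. Write $Y_k=\sum_{i\le k}v_{\sigma_i}$ and $Z_k=\sum_{i\le k}\kappa_{\sigma_i}$. Under $\sigma_k$:

- The state $u_{j,i}$ stays if $k>k_j$ and $i\equiv k\pmod h$. Otherwise it takes exit $(k+1)\bmod2$.
- The relay $w_{j,s}$ either *fires*, moving to $u_{j,k}$, or moves to $u_{j,k+1}$. For $j<L$, it fires when $s\equiv k\pmod2$ and $\gamma Y_{k-1}(w_{j,s})<F_{j+1}(k)$. For $j=L$, it fires when $s\equiv k\pmod2$ and $k>k_L$.

A relay at level $j$ can fire only when $k>k_j$, so it then moves to a state that stays. A relay that does not fire moves to a state that exits. Every exit taken leads to $z$ or to a relay that does not fire. Therefore $v_{\sigma_k}$ equals $hg_j$ at a staying state, $\gamma hg_j$ at a firing relay, and $0$ at all other loop and relay states. In particular, $v_{\sigma_k}=0$ for $k\le k_0$.

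**Lemma 4.** At every loop or relay state $x$ and for every $k<K$,
$$Z_k(x,\sigma_{k+1}(x))\le\min_aZ_k(x,a)+2h .$$

*Proof.* After phase $k_j$, each loop state at level $j$ stays once every $h$ phases. Hence
$$|Y_k(u_{j,i})-g_j(k-k_j)_+|\le hg_j\le h .\tag{10}$$
This proves the claim at relays, where action $i$ has $Z_k=\gamma Y_k(u_{j,i})$.

We next show that, for $j\ge1$,
$$|\gamma Y_k(w_{j-1,s})-F_j(k)|\le h .\tag{11}$$
Each firing adds $d=\gamma^2hg_{j-1}\le h$ to $\gamma Y(w_{j-1,s})$. The function $F_j$ is nondecreasing, with slope at most $8Lg_j=hg_{j-1}/4\le d/2$. The relay fires only when it is below $F_j$, so it never exceeds $F_j$ by more than $d$. It can fire in every second phase, and $F_j$ grows by at most $d$ in two phases. By induction, $\gamma Y_k(w_{j-1,s})\ge F_j(k)$ whenever $k\equiv s\pmod2$. In the other phases the deficit is at most $d/2$. This proves (11).

Now consider $u_{j,i}$ with $j\ge1$. By (11), every exit has $Z_k$ within $h$ of $F_j(k)$. By (10), staying has $Z_k$ within $h$ of $kg_j+\gamma g_j(k-k_j)_+$. This quantity is at least $F_j(k)$, with equality when $k\ge k_j$. Since $\sigma_{k+1}$ stays only when $k\ge k_j$, the claim follows.

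At level $0$, exits have $Z_k=0$, and staying has $0\le Z_k\le2Kg_0+h\le2h$. ∎

### B.3 The errors

For $k<k_0$, let $\widehat Q_k=Q_k$. For $k_0\le k<K$, let
$$\widehat Q_k(x,a)=Q_k(x,a)+\frac Ek\mathbf 1\{a=\sigma_{k+1}(x)\}$$
at loop and relay states, with no error at $o$ and $z$. Take $\widehat Q_K=Q_K$. Claims 1 and 2 of the theorem then hold.

We show by induction that for $k>k_0$, the policy $\pi_k$ chooses $\sigma_k(x)$ with probability at least $1-1/(hK)$ at every loop and relay state. Suppose this holds up to phase $k\ge k_0$. Actions at $o$ and $z$ have no effect, so (9) gives $|v_{\pi_i}-v_{\sigma_i}|\le h/K$ for $k_0<i\le k$. Lemma 3 covers the first $k_0$ phases. Together they give
$$\Big|\sum_{i\le k}\kappa_{\pi_i}-Z_k\Big|\le h^2+\frac{h\log h}\eta+h .$$
By (8) and Lemma 4, the value of $k\widehat Q_k$ at $\sigma_{k+1}(x)$ exceeds its value at any other action by at least
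$$E-2h-2\Big(h^2+\frac{h\log h}\eta+h\Big)\ge\frac{h^2}\eta .$$
The other actions thus have total probability at most $he^{-h^2}\le1/(hK)$. This completes the induction.

In every even phase $k>k_L$, the relay $w_{L,0}$ fires under $\sigma_k$. By (8),
$$J_*-J_{\pi_k}=\frac{\gamma\rho}h\,v_{\pi_k}(w_{L,0})\ge\gamma\rho\Big(\gamma-\frac1K\Big)\ge0.9\rho .$$
There are at least $K/8-3/4\ge K/10$ such phases, which proves claim 3. ∎

## C Proof of Theorem 3

**Part (a).** Up to a constant, $V_*-V_\pi=g_\pi+P_\pi(V_*-V_\pi)$, where $g_\pi\ge0$ is as in the proof of Corollary 2. Hence
$$\operatorname{sp}(V_*-V_\pi)\le h\max g_\pi,\qquad J_*-J_\pi=\mathbb E_{\mu_\pi}g_\pi .$$
Let $d=\limsup_k\operatorname{sp}(V_*-V_{\pi_k})\le2h$. Averaging gives $\limsup_k\operatorname{sp}(V_*-V_k)\le d$. Inequality (7) holds for every step size, and it gives $\limsup_k\max g_{\pi_k}\le\gamma d$. Thus $d\le\gamma hd$. Since $\gamma h<1$, we get $d=0$, and so $\max g_{\pi_k}\to0$.

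**Part (b).** Choose $n\ge3$ with $n/(2n-2)\le\gamma$. It suffices to treat $\gamma=n/(2n-2)$, for which $\gamma h=n/(n-2)$ and $h\le4$.

The states are $u_1,\dots,u_n,w_1,\dots,w_n$, and restarts are uniform. An action names the next state under the base kernel. Choosing any $u_l$ costs $1$ and choosing any $w_l$ costs $0$, so $J_*=1$.

For $i=1,\dots,n$, let $\sigma_i$ choose $u_i$ at the $n$ states $u_i$ and $w_l$, $l\ne i$. Let it choose $w_i$ at the other $n$ states. Its discounted cost is $h$ on the first group and $0$ on the second. Hence $J_{\sigma_i}=1/2$, and at every state $x$,
$$\kappa_{\sigma_i}(x,u_l)=1+\gamma h\mathbf 1\{l=i\},\qquad \kappa_{\sigma_i}(x,w_l)=\gamma h\mathbf 1\{l\ne i\}.$$
The averages of these over $i$ are $1+\gamma h/n$ and $\gamma h(n-1)/n$. Both equal $\bar\kappa=(n-1)/(n-2)$, so all actions tie on average.

Let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. Put $l_k=\log(32nk^2/\delta)$ and
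$$\epsilon_k=\frac3{2k}\Big(6\sqrt{kl_k}+12+\frac{l_k}\eta\Big).$$
Define the errors by
$$(\widehat Q_k-Q_k)(x,a)=\epsilon_k\Big(\mathbf 1\{\sigma_{I_{k+1}}(x)=a\}-\frac1n\sum_{i=1}^n\mathbf 1\{\sigma_i(x)=a\}\Big).$$
They are independent, centered and of the stated size. At each state the $n$ actions $\sigma_i(x)$ are distinct. The error therefore favors $\sigma_{I_{k+1}}(x)$ over every other action by at least $2\epsilon_k/3$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$\Big|\sum_{i\le k}\big(\kappa_{\sigma_{I_i}}(x,a)-\bar\kappa\big)\Big|\le3\sqrt{kl_k}\quad\text{for all }k,x,a .$$
On this event, we claim that $\pi_{k+1}$ is within $1/(16k^2)$ of $\sigma_{I_{k+1}}$ in total variation at every state.

Suppose the claim holds for all earlier phases. Replace $\kappa_{\sigma_{I_i}}$ by $\kappa_{\pi_i}$ in the sum. The first term changes by at most $4$. By (9), the others change by at most $\sum_i1/i^2<2$ in total. Hence $\operatorname{rng}(kQ_k)\le6\sqrt{kl_k}+12$, and the favored action leads in $k\widehat Q_k$ by at least $l_k/\eta$. The other actions have total probability at most $2ne^{-l_k}\le1/(16k^2)$, as claimed.

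By (8) and (9), $J_{\pi_{k+1}}\le1/2+h/16\le3/4$. The uniform policy has $J_{\pi_1}=1/2$. ∎

## D Proof of Proposition 1

Let $\mathcal X=\mathbb Z_n$ and $\omega=2\pi/n$, with uniform restarts. Under the base kernel, action $a\in\{-1,1\}$ moves $x$ to $x+a$. The reward is $r(x)=(1+\cos3\omega x)/2$.

Put $\lambda=1-\gamma\cos\omega$ and $\beta=2\lambda/(\gamma\sin\omega)$. Using $\lambda\le(1+2\pi^2)/n^2$, $\sin\omega\ge\omega(1-\omega^2/6)$ and $n\ge18$, we get $\beta\le7/n$.

For $i\in\mathbb Z_3$, write $\theta=\omega x+2\pi i/3$. Let $\sigma_i$ be the policy whose mean action at $x$ is $-\beta\sin2\theta$. Then
$$\cos\theta-\gamma\,\mathbb E_{a\sim\sigma_i}\cos(\theta+a\omega)=\lambda(\cos\theta-2\sin2\theta\sin\theta)=\lambda\cos3\omega x .$$
The discounted reward of $\sigma_i$ is therefore $h/2+\cos\theta/(2\lambda)$. It follows that $J_{\sigma_i}=1/2$, and that $\sum_{i\in\mathbb Z_3}Q_{\sigma_i}(x,a)$ does not depend on $a$.

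Take $k\widehat Q_k=\eta^{-1}\log\sigma_{k\bmod3}$, so that $\pi_{k+1}=\sigma_{k\bmod3}$. Complete triples contribute nothing to $\operatorname{rng}(kQ_k)$, and at most three terms remain. Hence
$$e_k\le\frac1\eta\log\frac{1+\beta}{1-\beta}+3h\le\frac{17}{n\eta}+3h .$$
The uniform policy also has average reward $1/2$.

Finally, consider the policy that walks to $0$ and then alternates between $0$ and a neighbor. It earns at least $3/4$ per step unless a restart occurred in the last $n/2$ steps, which has probability at most $1/(2n)$. Thus $J_*\ge\frac34\cdot\frac{35}{36}>\frac12+\frac15$. ∎
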